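\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\Cb}{\mathbf{C}}
\newcommand{\Db}{\mathbf{D}}
\newcommand{\Gb}{\mathbf{G}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Lb}{\mathbf{L}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Qb}{\mathbf{Q}}
\newcommand{\Sm}{\mathbf{S}}
\newcommand{\Ub}{\mathbf{U}}
\newcommand{\Wb}{\mathbf{W}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\Yb}{\mathbf{Y}}
\newcommand{\Zb}{\mathbf{Z}}
\newcommand{\etab}{\boldsymbol{\eta}}
\newcommand{\xib}{\boldsymbol{\xi}}
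\newcommand{\nub}{\boldsymbol{\nu}}
\newcommand{\omegab}{\boldsymbol{\omega}}
\newcommand{\thetab}{\boldsymbol{\theta}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\title{Worst-Case Variance of Distributed Parameter Estimation\\ in Randomized One-hidden-layer Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how much measurement noise can accumulate when a group of agents trains a randomized one-hidden-layer neural network by the consensus+innovation update. Wang and Shahrampour bounded the asymptotic second moment of the error for independent data. Their bound and their step-size range both degenerate when the parameter is weakly identifiable. We prove a variance bound that involves only the size of the features and the spectrum of the graph. It holds at every iteration and on the largest possible range of step sizes. The data must be exogenous to the noise, but they may be heterogeneous, dependent and nonstationary, and no excitation is required. On every graph, independent isotropic data attain the bound up to a factor that tends to one as the step size tends to zero. We also bound the variance at each agent within an asymptotic factor $4/3$ of its worst case, treat noise that is correlated across agents, and extend the analysis to decentralized stochastic gradient descent over time-varying networks.
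\end{abstract}

\section{Introduction}
When the hidden weights of a shallow neural network are drawn at random and then frozen, supervised learning reduces to linear regression on random features \cite{rahimi}. All learners can share the same features, which makes this model convenient when the data are spread over a network \cite{bouboulis,richards}. A standard way to fit it is the {\it consensus+innovation} update \cite{kar}, in which each agent mixes the estimates of its neighbors and corrects the result with its own measurements. With a constant step size, the noise leaves a persistent error. Wang and Shahrampour \cite[Theorem 2]{wang} bounded this error for independent and identically distributed (i.i.d.) data. Their step-size range is proportional to the smallest eigenvalue $\mu$ of a matrix that combines the graph and the feature covariances. Their bound grows at least like $1/\mu$, and it shows no averaging of the noise across agents.

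Several other analyses are relevant. For independent data, the steady-state error of an adaptive network can be computed from a linear system once the moments of the data are known \cite{sayed}. For a single agent, Jain et al.\ \cite{jain} bounded the stationary covariance without reference to the smallest eigenvalue; see \cite{bresler} for Markovian inputs. Xie and Guo \cite{xie1,xie2} obtained stability and error bounds for networks with dependent, nonstationary regressors under a cooperative information condition. For decentralized stochastic gradient descent (SGD), Versini, Mangold and Dieuleveut \cite{versini} expanded the stationary variance to first order in the step size, assuming i.i.d.\ sampling and strong convexity at every agent. Takezawa, Koloskova and Stich \cite{takezawa} gave rates, up to constants, that involve all eigenvalues of the mixing matrix together with its spectral gap. Closest in form to our answer is the {\it effective number of neighbors} of Vogels, Hendrikx and Jaggi \cite{vogels}, a spectral sum that they derived from an isotropic model and used in convergence bounds on static graphs. The last three works allow nonquadratic losses and distinct local minimizers, which we do not. To our knowledge, none of these results identifies the worst-case variance on a given graph, or shows that cooperation reduces the variance for arbitrary data.

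In this paper, we maximize the variance over all data streams of a given size. Agents may observe different, rank-deficient and changing subspaces, with arbitrary dependence over time and across the network. The resulting matrices commute neither with each other nor with the Laplacian, so the error does not split into independent graph modes.

Our main contribution (Theorem \ref{T2}) is that no such stream is appreciably worse than i.i.d.\ isotropic data. We obtain explicit upper and lower bounds on the worst-case variance. For step size $\alpha$, squared norm of the observation matrices at most $R$, and a positive semi-definite mixing matrix, their ratio is at most $(1-\alpha R)^{-2}$ when $\alpha R<1$, whatever the graph. Identifiability is needed only to forget the initial condition. Theorems \ref{T3}--\ref{T5} cover individual agents, correlated noise and decentralized SGD. The proof borrows storage functions and quadratic constraints from the dissipativity approach to algorithm analysis \cite{lessard,hu}, which has also produced numerical noise bounds for distributed methods \cite{marquis}. Here they are applied to a matrix-valued adjoint process, where a trace bound on the data supplies the constraint that yields the sharp constant.

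\section{Problem Statement}
\noindent{\bf Notation:}
\begin{center}
\begin{tabular}{|c||l|}
\hline
$[n]$ & the set $\{1,\ldots,n\}$\\ \hline
$\Ib_M$, $\mathbf 1_M$ & identity matrix and all-ones vector of size $M$\\ \hline
$\norm{\cdot}$ & Euclidean norm of a vector, spectral norm of a matrix\\ \hline
$\Tr$, $\otimes$ & trace and Kronecker product\\ \hline
$\preceq$ & positive semi-definite order\\ \hline
\end{tabular}
\end{center}

\subsection{One-Hidden-Layer Neural Networks}
The regression function is $f(\xb)=\sum_{l=1}^M\theta_l\phi(\xb,\omegab_l)$ for $\xb\in\R^d$. The hidden weights $\omegab_l$ are sampled in advance, and $\thetab=[\theta_1,\ldots,\theta_M]^\top$ is unknown. We speak of {\it bounded features} when $|\phi|\le\sqrt2$, as in \cite{wang}. The main example is the cosine map $\phi(\xb,\omegab_l)=\sqrt2\cos(\nub_l^\top\xb+b_l)$, with independent standard Gaussian $\nub_l$ and uniform phases $b_l$. We condition on the hidden weights throughout.

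\subsection{Local Measurements in Multi-agent Networks}
At time $t=0,1,\ldots$, agent $i\in[n]$ receives $c$ inputs. Their feature vectors form the rows of $\Hb_{i,t}\in\R^{c\times M}$, and the outputs are
\[
\yb_{i,t}=\Hb_{i,t}\thetab+\vb_{i,t}.
\]
Put $\Db_{i,t}\triangleq\Hb_{i,t}^\top\Hb_{i,t}$. Let $\Hb_t$ and $\Db_t$ be the block-diagonal matrices with these blocks, and let $\vb_t$ stack the noise vectors. We call $\Hc=(\Hb_t)_{t\ge0}$ the {\it data stream}.

\begin{assumption}[noise]\label{A1}
For all $t$ and all $s\ne t$, we have $\E[\vb_t|\Hc]=0$, $\E[\vb_t\vb_s^\top|\Hc]=0$ and $\E[\vb_t\vb_t^\top|\Hc]=\sigma_v^2\Ib_{nc}$, where $\sigma_v>0$.
\end{assumption}

Thus inputs are not chosen in response to past noise. The assumption also makes the noise uncorrelated across agents. This is not required in \cite{wang}, and we remove it in Theorem \ref{T4}.

\begin{assumption}[size of the data]\label{A2}
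There are constants $0<g\le R$ such that $\E\Tr\Db_{i,t}\le gM$ for all $i,t$, and at least one of the following holds:
\begin{itemize}
\item[(a)] $\norm{\Db_{i,t}}\le R$ almost surely for all $i,t$;
\item[(b)] $\Hb_0,\Hb_1,\ldots$ are independent, and $\E[\Db_{i,t}^2]\preceq R\,\E[\Db_{i,t}]$ for all $i,t$.
\end{itemize}
\end{assumption}

With bounded features, {\it every} stream satisfies (a) with
\begin{equation}\label{Rg}
R=2Mc,\qquad g=2c.
\end{equation}
Option (b) admits unbounded features, and it can give a smaller $R$ for independent batches (Section \ref{num}).

For a stationary stream we write $\Gb_i\triangleq c^{-1}\E[\Db_{i,t}]$. Such a stream is {\it identifiable} if $\sum_i\Gb_i$ is invertible, and {\it isotropic} if $c\Gb_i=g\Ib_M$ for every $i$. The individual $\Gb_i$ may be singular.

\subsection{Multi-agent Network Model}
\begin{assumption}[network]\label{A3}
The mixing matrix is $\Pb=\Ib_n-\alpha\Lb$, where $\Lb$ is the Laplacian of a connected undirected graph with positive edge weights.
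\end{assumption}

The eigenvalues of $\Lb$ are $\lambda_1\ge\cdots\ge\lambda_{n-1}>\lambda_n=0$, those of $\Pb$ are $p_k=1-\alpha\lambda_k$, and $\deg\triangleq\max_i[\Lb]_{ii}$. The weights may depend on $\alpha$, so the model includes the case where $\Pb$ stays fixed as $\alpha\to0$.

\subsection{Distributed Estimation Update}
Starting from deterministic estimates, the agents run the update of \cite{wang},
\begin{equation}\label{update}
\hat\thetab_{i,t+1}=\sum_{j=1}^n[\Pb]_{ij}\hat\thetab_{j,t}+\alpha\Hb_{i,t}^\top(\yb_{i,t}-\Hb_{i,t}\hat\thetab_{i,t}).
\end{equation}

\section{Main Theoretical Results}
We first control the effect of the initial condition and settle the range of step sizes. We then bound the variance from both sides. Proofs of the numbered results are in the Appendix. The step-size condition and its associated margin are
\begin{equation}\label{step}
0<\alpha<\frac{2}{\Lambda},\quad\text{where }\Lambda\triangleq\lambda_1+R,\qquad\text{and}\qquad
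\delta\triangleq1-\frac{\alpha R}{2-\alpha\lambda_1}\in(0,1).
\end{equation}

\subsection{First Moment}
The global error $\eb_t$, which stacks the vectors $\hat\thetab_{i,t}-\thetab$, obeys
\[
\eb_{t+1}=\Qb_t\eb_t+\alpha\Hb_t^\top\vb_t,\qquad \Qb_t\triangleq\Pb\otimes\Ib_M-\alpha\Db_t.
\]
Write $\eb_t=\etab_t+\xib_t$, where $\etab_t\triangleq\E[\eb_t|\Hc]=\Qb_{t-1}\cdots\Qb_0\eb_0$. Then
\[
\E[\eb_t]=\E[\etab_t],\qquad \E\norm{\eb_t}^2=\E\norm{\etab_t}^2+\E\norm{\xib_t}^2 .
\]
We call $\E\norm{\xib_t}^2$ the {\it variance}. For a stationary stream, let $\Bb\triangleq\Lb\otimes\Ib_M+\E[\Db_t]$, and let $\mu$ be its smallest eigenvalue.

\begin{proposition}\label{P1}
Under Assumptions \ref{A1}--\ref{A3} and \eqref{step}, the following hold.
\begin{itemize}
\item[(i)] For every stream, $\E\norm{\etab_t}^2+2\alpha\delta\sum_{s<t}\E\norm{\Hb_s\etab_s}^2\le\norm{\eb_0}^2$.
\item[(ii)] For an i.i.d.\ stream, $\E\norm{\etab_t}^2\le\big(1-\alpha\mu(2-\alpha\Lambda)\big)^t\norm{\eb_0}^2$.
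\item[(iii)] For a stationary, ergodic and identifiable stream, $\mu>0$ and $\E\norm{\etab_t}^2\to0$.
\end{itemize}
\end{proposition}

These facts follow from familiar arguments. Part (i) is a network form of the energy inequality for least-mean-squares filters \cite{hassibi}.

\subsection{Step Size Tuning}
For bounded features, the range \eqref{step} with $R=2Mc$ cannot be enlarged. Let every entry of every $\Hb_{i,t}$ equal $\sqrt2$, and let $\ub_1$ be a unit eigenvector of $\Lb$ for $\lambda_1$. At each step, the coordinate of $\xib_t$ along $\ub_1\otimes\mathbf 1_M/\sqrt M$ is multiplied by $1-\alpha\Lambda$ and receives new noise of variance $\alpha^2\sigma_v^2R$. Its variance therefore diverges whenever $\alpha\ge2/\Lambda$.

Identifiability does not help. Replace these data by identifiable data with a small probability, independently at each step. If $\alpha>2/\Lambda$, then $\norm{\Bb}>2/\alpha$ still holds, and $\E[\eb_t]=(\Ib-\alpha\Bb)^t\eb_0$ diverges for some $\eb_0$.

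\subsection{Worst-Case Second Moment}
Define
\begin{equation}\label{V}
\psi_\delta(\lambda;g)\triangleq\frac{g}{2\delta g+\delta^2\lambda(2-\alpha\lambda)},\qquad
V\triangleq\alpha\sigma_v^2M\sum_{k=1}^n\frac{g}{2g+\lambda_k(2-\alpha\lambda_k)} .
\end{equation}

\begin{theorem}\label{T2}
Under Assumptions \ref{A1}--\ref{A3} and \eqref{step}, the following hold.
\begin{itemize}
\item[(i)] For every stream and every $t$,
\begin{equation}\label{main}
\E\norm{\xib_t}^2\le\alpha\sigma_v^2M\sum_{k=1}^n\psi_\delta(\lambda_k;g)\le\frac{V}{\delta^2}.
\end{equation}
If the stream is stationary, ergodic and identifiable, the same bounds hold for $\limsup_t\E[\eb_t^\top\eb_t]$.
\item[(ii)] Every isotropic i.i.d.\ stream has $\lim_t\E[\eb_t^\top\eb_t]\ge V$.
\item[(iii)] With the constants \eqref{Rg},
\[
V\le\sup\,\limsup_{t\to\infty}\E\norm{\xib_t}^2\le V/\delta^2,
\]
where the supremum is over all streams of bounded features. For almost every draw of the cosine features, the same holds for the supremum over identifiable i.i.d.\ input distributions on $\R^d$.
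\end{itemize}
\end{theorem}

If $\Pb\succeq0$, then $\delta\ge1-\alpha R$. In that case the worst-case variance is $(1+O(\alpha R))V$ as $\alpha R\to0$, uniformly over graphs and dimensions. If one also requires every $\Gb_i$ to be singular, as in \cite{wang}, the supremum over identifiable i.i.d.\ streams of bounded features is still at least $(1-1/M)V$ for $M,n\ge2$. This is proved together with the theorem.

In terms of the mixing matrix,
\begin{equation}\label{speedup}
\frac Vn=\frac{\alpha\sigma_v^2M}{2n}+\frac{\alpha^2\sigma_v^2gM}{n}\sum_{k=1}^{n-1}\frac1{2\alpha g+1-p_k^2}.
\end{equation}
For fixed $\Pb$ and small $\alpha$, cooperation therefore divides the worst-case variance per agent by $n$.

For comparison, \cite[Theorem 2]{wang} states that, for identifiable i.i.d.\ streams of bounded features and $\Lambda=\lambda_1+2Mc$,
\begin{equation}\label{old}
\lim_{t\to\infty}\E[\eb_t^\top\eb_t]\le\frac{2\alpha cMn\sigma_v^2}{2\mu-\alpha\Lambda^2}\qquad\text{if }\alpha<\frac{2\mu}{\Lambda^2}.
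\end{equation}
Testing $\Bb$ on $\mathbf 1_n\otimes\zb$ and averaging over an orthonormal basis of vectors $\zb$ shows that $\mu\le2c$. The range \eqref{step} is thus longer by the factor $\Lambda/\mu\ge M$. Moreover, $\psi_\delta\le1/(2\delta)$ and $2\mu-\alpha\Lambda^2\le\mu(2-\alpha\Lambda)\le2\mu\delta$. Hence the first bound in \eqref{main} is at most $\mu/(2c)$ times \eqref{old}, even before the gain from the nonzero $\lambda_k$ is counted.

\subsection{Individual Agents and Prediction Error}
Let $\xib_{i,t}$ be the block of $\xib_t$ at agent $i$. For an $M\times M$ matrix $\Sm\succeq0$ with $\Tr\Sm=1$, define $\Cb_t^{\Sm}\in\R^{n\times n}$ by $[\Cb_t^{\Sm}]_{ij}\triangleq\E[\xib_{i,t}^\top\Sm\xib_{j,t}]$. Let $g_{\Sm}>0$ satisfy $\E\Tr[\Sm\Db_{i,t}]\le g_{\Sm}$ for all $i,t$. The choice $\Sm=\Ib_M/M$ measures parameter error and allows $g_{\Sm}=g$. A rank-one $\Sm$ measures prediction error at one test point.

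\begin{theorem}\label{T3}
Under Assumptions \ref{A1}--\ref{A3} and \eqref{step}, for every $t$,
\[
\Cb_t^{\Sm}\preceq\tfrac43\,\alpha\sigma_v^2\,\psi_\delta(\Lb;g_{\Sm}),
\]
whereas every isotropic i.i.d.\ stream has $\lim_t\Cb_t^{\Sm}\succeq\alpha\sigma_v^2\psi_1(\Lb;g)$. Under Assumption \ref{A2}(a), also
\begin{equation}\label{pred}
\frac1{nT}\sum_{t<T}\E\norm{\Hb_t\eb_t}^2\le\frac{\norm{\eb_0}^2}{2\alpha\delta nT}+\frac{4\alpha\sigma_v^2gM}{3n}\sum_{k=1}^n\psi_\delta(\lambda_k;R).
\end{equation}
\end{theorem}

For bounded features, the diagonal entries give the worst-case variance of each agent within a factor $4/(3\delta^2)$. Inequality \eqref{pred} controls the whole prediction error, bias included, without identifiability. For fixed $\Pb$, zero initial estimates and $\alpha\propto\sqrt{n/T}$, its right side is $O(1/\sqrt{nT})$ for large $T$.

\subsection{Noise Correlated Across Agents}
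\begin{theorem}\label{T4}
In Assumption \ref{A1}, weaken the last condition to $\E[\vb_{i,t}\vb_{i,t}^\top|\Hc]=\sigma_v^2\Ib_c$ for each $i$. If Assumptions \ref{A2}(a) and \ref{A3} hold and $\alpha(R+2\deg)<2$, then for all $i,t$,
\[
\E[\xib_{i,t}\xib_{i,t}^\top]\preceq\frac{\alpha\sigma_v^2}{2-\alpha R/(1-\alpha\deg)}\,\Ib_M .
\]
\end{theorem}

No gain from the network is possible here. Give all agents the same noise, and let all rows of all $\Hb_{i,t}$ equal one uniform vector from $\{\pm\sqrt2\}^M$, redrawn at each step. The $\xib_{i,t}$ then coincide. With the constants \eqref{Rg}, their covariance is $s_t\Ib_M$, where $s_{t+1}=(1-2\alpha g+\alpha^2Rg)s_t+\alpha^2\sigma_v^2g$. Thus $s_t\to\alpha\sigma_v^2/(2-\alpha R)$.

Theorem \ref{T4} improves \eqref{old} under the noise hypothesis of \cite{wang}. Indeed, $R+2\deg\le R+2\lambda_1\le\Lambda^2/R\le\Lambda^2/\mu$. The step-size condition in \eqref{old} therefore implies $\alpha(R+2\deg)<2$, and then $R/(1-\alpha\deg)\le R+2\deg\le\Lambda^2/\mu$. Summing traces again gives at most $\mu/(2c)$ times \eqref{old}.

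\subsection{Decentralized SGD over Time-Varying Networks}
The update analyzed in \cite{versini,takezawa} mixes after the local correction. We allow any deterministic doubly stochastic matrices $\Pb_t$, without symmetry or connectivity:
\begin{equation}\label{dsgd}
\hat\thetab_{i,t+1}=\sum_{j=1}^n[\Pb_t]_{ij}\big(\hat\thetab_{j,t}+\alpha\Hb_{j,t}^\top(\yb_{j,t}-\Hb_{j,t}\hat\thetab_{j,t})\big).
\end{equation}
Define $\xib_t=\eb_t-\E[\eb_t|\Hc]$ and $\Cb_t=\Cb_t^{\Ib_M/M}$ as before. Let
\[
\Cb_0^\star=0,\qquad \Cb_{t+1}^\star=\Pb_t\big[(1-\alpha g)^2\Cb_t^\star+\alpha^2\sigma_v^2g\Ib_n\big]\Pb_t^\top .
\]
Up to scale, this is the covariance of the process that defines the effective number of neighbors in \cite{vogels}.

\begin{theorem}\label{T5}
Consider \eqref{dsgd} under Assumptions \ref{A1}--\ref{A2} with $\alpha R\le1$. For every stream and every $t$,
\[
\Cb_t\preceq\frac4{3-2\alpha R}\,\Cb_t^\star,
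\]
whereas isotropic i.i.d.\ streams have $\Cb_t\succeq\Cb_t^\star$. If $\Pb_t=\Pb$ is symmetric with eigenvalues $p_k$, then
\begin{equation}\label{exact}
\E\norm{\xib_t}^2\le\sum_{k=1}^n\frac{\alpha^2\sigma_v^2gMp_k^2}{\alpha g(2-\alpha R)+\big(1-\alpha(R+g)/2\big)^2(1-p_k^2)} .
\end{equation}
For $g=R$ and $c\ge M$, the stream $\Db_{i,t}=R\Ib_M$ attains \eqref{exact} exactly as $t\to\infty$.
\end{theorem}

\section{Numerical Examples}\label{num}
The values below are evaluations of the bounds; no simulation is involved.

\noindent{\bf Network Structure:} The experiment in \cite{wang} has $n=c=40$ and $M=5$. The agents lie on a circle, each joined with unit weight to its four nearest neighbors. The eigenvalues of $\Lb$ have mean $4$, and $\lambda_1=4+\sqrt5$.

\noindent{\bf Benchmark:} That paper estimates $\norm{\Bb}=42$ and reports the range $\alpha<0.0005$ for \eqref{old}. At $\alpha=0.0004$, using $\mu\le42$, the bound \eqref{old} exceeds $880\,\alpha\sigma_v^2$.

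\noindent{\bf Performance:} With the constants \eqref{Rg}, Theorem \ref{T2} covers all $\alpha\le0.0049$ and every data stream. At $\alpha=0.0004$ it places the worst case between $95\,\alpha\sigma_v^2$ and $109\,\alpha\sigma_v^2$. Here we used Jensen's inequality for $V$, and $\psi_\delta\le1/(2\delta)$.

If each agent's samples are also i.i.d.\ within and across batches, expanding $\Db_{i,t}^2$ gives $\E[\Db_{i,t}^2]\preceq(2M+(c-1)\norm{\Gb_i})\E[\Db_{i,t}]$. Since $c\norm{\Gb_i}\le\norm{\Bb}$, an i.i.d.\ stream of this kind satisfies Assumption \ref{A2}(b) with $R=52$ and $g=42$. The range then extends to $\alpha\le0.034$. The step size $0.04$ used in that experiment remains slightly outside it.

\section{Conclusion}
We identified the worst-case variance of consensus+innovation estimation on every graph, with an asymptotically exact constant. The upper bound holds on the full range of step sizes for which the worst case is finite. Heterogeneity, dependence and poor conditioning can slow the decay of the initial error, but they raise the variance above the isotropic level by at most the factor $\delta^{-2}$. This factor is large near the stability threshold, where we have not determined the worst case. We also do not know the best constant in Theorem \ref{T3}. Inputs that depend on past noise, and regression functions outside the span of the features, are not covered.

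\section*{Appendix}
Let $\ub_1,\ldots,\ub_n$ be orthonormal eigenvectors of $\Pb$ for $p_1,\ldots,p_n$, and put
\[
a\triangleq\alpha R,\qquad \kappa\triangleq\frac1{2-\alpha\lambda_1},\qquad r_k\triangleq1-p_k^2=\alpha\lambda_k(2-\alpha\lambda_k).
\]
Under \eqref{step}, we have $-1<p_k\le1$, $1/(1+p_k)\le\kappa$ and $\delta=1-\kappa a$.

\subsection{Two Lemmas}
\begin{lemma}\label{L6}
Let $z,w$ belong to a real Hilbert space with norm $|\cdot|$. Let $-1<p\le1$ and $z_+=pz-w$. If $x>0$, $m\ge0$ and $(1-x)^2\le mx(1-p^2)$, then
\[
2\ip zw\le x\big(|z|^2-|z_+|^2\big)+\Big(\frac2{1+p}+m\Big)|w|^2 .
\]
\end{lemma}
\begin{IEEEproof}
If $p=1$, then $x=1$, and the claim follows from $2\ip zw=|z|^2-|z_+|^2+|w|^2$. Otherwise put $r=1-p^2>0$. Comparing the coefficients of $|z|^2$, $\ip zw$ and $|w|^2$ gives
\[
x\big(|z|^2-|z_+|^2\big)-2\ip zw+\Big(\frac2{1+p}+\frac{(1-x)^2}{xr}\Big)|w|^2=\frac{|xrz-(1-xp)w|^2}{xr}\ge0 .
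\]
It remains to use $(1-x)^2/(xr)\le m$.
\end{IEEEproof}

\begin{lemma}\label{L7}
In the setting of Theorem \ref{T3}, put $b=\alpha g_{\Sm}$. Suppose that $m\ge0$ and $x_1,\ldots,x_n>0$ satisfy $(1-x_k)^2\le mx_kr_k$ for every $k$. Then, for all $\ub\in\R^n$ and all $t$,
\[
(2\delta-mb)\,\ub^\top\Cb_t^{\Sm}\ub\le\alpha\sigma_v^2\sum_{k=1}^nx_k(\ub_k^\top\ub)^2 .
\]
\end{lemma}
\begin{IEEEproof}
{\it Step 1: the adjoint process.} Let $\Kc$ be the Hilbert space of square-integrable random $nM\times M$ matrices, with inner product $\ip{\Zb}{\Wb}=\E\Tr[\Zb^\top\Wb]$ and norm $|\cdot|$. Fix $t$ and put $\Ub=\Sm^{1/2}$. For $0\le s<t$, let $\Ab_s=\alpha\Db_{t-1-s}$ and
\begin{equation}\label{adjoint}
\Zb_0=\ub\otimes\Ub,\qquad \Wb_s=\Ab_s\Zb_s,\qquad \Zb_{s+1}=(\Pb\otimes\Ib_M)\Zb_s-\Wb_s .
\end{equation}
Then $\Zb_s^\top=\Zb_0^\top\Qb_{t-1}\cdots\Qb_{t-s}$. Unrolling the error recursion gives
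\[
\Zb_0^\top\xib_t=\alpha\sum_{s<t}\Zb_s^\top\Hb_{t-1-s}^\top\vb_{t-1-s}.
\]
Each $\Zb_s$ is a function of $\Hc$, so Assumption \ref{A1} yields
\begin{equation}\label{J}
\ub^\top\Cb_t^{\Sm}\ub=\E\norm{\Zb_0^\top\xib_t}^2=\alpha\sigma_v^2J,\qquad J\triangleq\sum_{s<t}q_s,\qquad q_s\triangleq\ip{\Zb_s}{\Wb_s}\ge0 .
\end{equation}

{\it Step 2: two constraints.} Let $\Kc_0\subset\Kc$ consist of the deterministic matrices $\zb\otimes\Ub$ with $\zb\in\R^n$. Since $\Tr\Sm=1$, the map $\zb\mapsto\zb\otimes\Ub$ is an isometry. Write $\wb_s\otimes\Ub$ for the orthogonal projection of $\Wb_s$ onto $\Kc_0$. We claim that
\begin{equation}\label{constraints}
|\Wb_s|^2\le aq_s,\qquad \norm{\wb_s}^2\le bq_s .
\end{equation}
Under Assumption \ref{A2}(a), the first inequality follows from $\Ab_s^2\preceq a\Ab_s$. Under (b), it follows from $\E[\Ab_s^2]\preceq a\E[\Ab_s]$ and the independence of $\Ab_s$ and $\Zb_s$. The same facts show inductively that $\Zb_s,\Wb_s\in\Kc$.

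For the second inequality, let $\Ab_{i,s}$ and $\Zb_{i,s}$ denote the blocks at agent $i$. Then $[\wb_s]_i=\E\Tr[\Ub\Ab_{i,s}\Zb_{i,s}]$. The Cauchy--Schwarz inequality for the positive semi-definite form $(\Xb,\Yb)\mapsto\E\Tr[\Xb^\top\Ab_{i,s}\Yb]$ gives
\[
[\wb_s]_i^2\le\E\Tr[\Sm\Ab_{i,s}]\;\E\Tr[\Zb_{i,s}^\top\Ab_{i,s}\Zb_{i,s}]\le b\,\E\Tr[\Zb_{i,s}^\top\Ab_{i,s}\Zb_{i,s}].
\]
No independence is used here. Summing over $i$ proves the claim.

{\it Step 3: summation.} Left multiplication by $\Pb\otimes\Ib_M$ is self-adjoint on $\Kc$, has spectrum $\{p_k\}$, and preserves $\Kc_0$. Hence $\Kc$ is the finite orthogonal sum of the $n$ lines spanned by $\ub_k\otimes\Ub$ and of the eigenspaces of this operator in $\Kc_0^\perp$. On each summand, the projection of \eqref{adjoint} has the form $z_+=pz-w$.

Apply Lemma \ref{L6} with the parameters $(x_k,m)$ on the $k$-th line, and with $(1,0)$ on the other summands. Add these inequalities over the summands and over $s<t$. The differences telescope, the terminal terms are nonpositive, and $\Zb_0$ has no component in $\Kc_0^\perp$. Therefore
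\[
2J\le\sum_kx_k(\ub_k^\top\ub)^2+2\kappa\sum_{s<t}|\Wb_s|^2+m\sum_{s<t}\norm{\wb_s}^2
\le\sum_kx_k(\ub_k^\top\ub)^2+(2\kappa a+mb)J,
\]
by \eqref{constraints}. Rearranging and using \eqref{J} completes the proof.
\end{IEEEproof}

\subsection{Proof of Proposition \ref{P1}}
(i) Apply Lemma \ref{L6} with $(x,m)=(1,0)$ to the projections of $\etab_s$ and $\alpha\Db_s\etab_s$ on each eigenspace of $\Pb\otimes\Ib_M$. This gives
\[
2\alpha\norm{\Hb_s\etab_s}^2\le\norm{\etab_s}^2-\norm{\etab_{s+1}}^2+2\kappa\alpha^2\norm{\Db_s\etab_s}^2 .
\]
Either option in Assumption \ref{A2} gives $\E\norm{\Db_s\etab_s}^2\le R\,\E\norm{\Hb_s\etab_s}^2$. Take expectations and sum over $s<t$.

(ii) Put $\Bb_t=\Lb\otimes\Ib_M+\Db_t$, so that $\Qb_t=\Ib-\alpha\Bb_t$. For deterministic $\zb$, the triangle and Cauchy--Schwarz inequalities give
\[
\big(\E\norm{\Bb_t\zb}^2\big)^{1/2}\le\big(\lambda_1\zb^\top(\Lb\otimes\Ib_M)\zb\big)^{1/2}+\big(R\,\zb^\top\E[\Db_t]\zb\big)^{1/2}\le\big(\Lambda\,\zb^\top\Bb\zb\big)^{1/2}.
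\]
Thus $\E\norm{\Qb_t\zb}^2\le\norm{\zb}^2-\alpha(2-\alpha\Lambda)\zb^\top\Bb\zb$. Iterate, using independence.

(iii) By connectivity, a null vector of $\Bb$ has the form $\mathbf 1_n\otimes\zb$ with $\sum_i\Gb_i\zb=0$. Hence $\mu>0$. Under (b) the stream is i.i.d., and (ii) applies.

Under (a), the computation in (ii) holds pathwise with $\Bb_t$ in place of $\Bb$. So $\norm{\Qb_t\zb}\le\norm{\zb}$, and equality forces $\Bb_t\zb=0$ and $\Qb_t\zb=\zb$. It follows that $\norm{\Qb_{T-1}\cdots\Qb_0}<1$ whenever $\sum_{t<T}\Bb_t\succ0$. By the ergodic theorem, this holds almost surely for large $T$. Hence there are $T$ and $\epsilon>0$ for which $\norm{\Qb_{T-1}\cdots\Qb_0}\le1-\epsilon$ has positive probability. By ergodicity again, this event almost surely recurs on infinitely many disjoint time windows. Therefore $\etab_t\to0$ almost surely, and dominated convergence finishes the proof. \hfill$\Box$

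\subsection{Proof of Theorem \ref{T2}}
(i) Take $\Sm=\Ib_M/M$, $b=\alpha g$ and $\ub=\ub_k$ in Lemma \ref{L7}. With $\zeta=\delta r_k/b$, choose
\[
x_k=\frac1{1+\zeta},\qquad m=\frac{\delta\zeta}{b(1+\zeta)},\qquad x_j=1\quad(j\ne k).
\]
Then $mx_kr_k=\zeta^2/(1+\zeta)^2=(1-x_k)^2$ and $2\delta-mb=\delta(2+\zeta)/(1+\zeta)$. Consequently,
\[
\ub_k^\top\Cb_t^{\Sm}\ub_k\le\frac{\alpha\sigma_v^2}{\delta(2+\zeta)}=\alpha\sigma_v^2\psi_\delta(\lambda_k;g).
\]
Summing over $k$ proves \eqref{main}, because $\E\norm{\xib_t}^2=M\Tr\Cb_t^{\Sm}$ and $\psi_\delta\le\delta^{-2}\psi_1$. The statement about $\eb_t$ follows from Proposition \ref{P1}(iii).

(ii) More generally, consider an i.i.d.\ stream with $\E[\Db_{i,t}]\Ub=g'\Ub$ for all $i$, where $\Ub=\Sm^{1/2}$ and $0<g'\le R$. Put $b=\alpha g'$. The numbers $q_s$ in \eqref{J} do not depend on $t$, so $\Cb_t^{\Sm}$ increases to a limit, which is finite by (i). Independence gives $\E[\Zb_s]=((\Pb-b\Ib_n)^s\ub)\otimes\Ub$. By Jensen's inequality,
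\[
q_s=\E\Tr\big[\Zb_s^\top\E[\Ab_s]\Zb_s\big]\ge b\,\norm{(\Pb-b\Ib_n)^s\ub}^2 .
\]
Sum over $s$ and use $0<1-(p_k-b)^2\le r_k+2b$ to obtain
\begin{equation}\label{lower}
\lim_{t\to\infty}\Cb_t^{\Sm}\succeq\alpha\sigma_v^2\psi_1(\Lb;g').
\end{equation}
For an isotropic stream, take $\Sm=\Ib_M/M$ and $g'=g$. Taking traces and using Proposition \ref{P1}(iii) gives (ii).

(iii) The upper bound is (i). For the lower bound, draw all rows independently and uniformly from $\{\pm\sqrt2\}^M$. This stream is isotropic with $g=2c$, so (ii) applies.

Now keep the probabilities fixed and move the finitely many support points. The quantity $\E\norm{\xib_t}^2$ is a polynomial in these points and is nondecreasing in $t$. Its limit is therefore lower semicontinuous in them. Almost surely, the first coordinates of $\nub_1,\ldots,\nub_M$ are linearly independent over the rationals. By Kronecker's theorem, a line with such a direction is dense in the torus $(\R/2\pi\mathbb Z)^M$. Hence the cosine feature vectors are dense in $[-\sqrt2,\sqrt2]^M$. Approximating each sign vector by a feature vector gives identifiable input distributions with limiting variance at least $V-\epsilon$, for any $\epsilon>0$.

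Finally, we prove the claim about singular $\Gb_i$. Draw the signs as before, but force the first two entries of every row to agree. The common matrix $\E[\Db_{i,t}]$ then has $M-1$ eigenvalues that are at least $2c$. Apply \eqref{lower} with $\Sm=\zb\zb^\top$ to $M-1$ corresponding orthonormal eigenvectors $\zb$. Since $\psi_1$ is nondecreasing in $g'$, the limiting variance is at least $(1-1/M)V$. At one agent, multiply the second entry of every row by $1-\epsilon$. Every $\Gb_i$ still has rank $M-1$, and their sum becomes invertible. Let $\epsilon\to0$ and use lower semicontinuity. \hfill$\Box$

\subsection{Proof of Theorem \ref{T3}}
In Lemma \ref{L7}, take $m=\delta/(2b)$ and $x_k=1/(1+mr_k)$. Then $(1-x_k)^2\le1-x_k=mx_kr_k$ and $2\delta-mb=3\delta/2$. The upper bound follows from
\[
\frac{2x_k}{3\delta}=\frac43\cdot\frac{b}{2\delta b+\delta^2r_k}=\frac43\,\psi_\delta(\lambda_k;g_{\Sm}).
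\]
The lower bound is \eqref{lower}.

For \eqref{pred}, condition on $\Hc$ and apply the upper bound to every rank-one $\Sm$, with $g_{\Sm}=R$. This gives
\[
\E[\xib_{i,t}\xib_{i,t}^\top|\Hc]\preceq\tfrac43\alpha\sigma_v^2[\psi_\delta(\Lb;R)]_{ii}\,\Ib_M .
\]
Hence $\E\norm{\Hb_t\xib_t}^2\le\frac43\alpha\sigma_v^2gM\Tr\psi_\delta(\Lb;R)$. Add the bound of Proposition \ref{P1}(i). The cross terms vanish because $\E[\xib_t|\Hc]=0$. \hfill$\Box$

\subsection{Proof of Theorem \ref{T4}}
Condition on $\Hc$ and fix a unit vector $\zb\in\R^M$. Let $\zb_0\in\R^{nM}$ have block $\zb$ at agent $i$ and zeros elsewhere. Put $\zb_{s+1}=\Qb_{t-1-s}\zb_s$, and let $q_{j,s}=\zb_{j,s}^\top\Ab_{j,s}\zb_{j,s}$ with $\Ab_{j,s}=\alpha\Db_{j,t-1-s}$. Unroll the recursion as in Lemma \ref{L7}. Orthogonality over time and the triangle inequality in $L^2$ over agents give
\[
\E[(\zb^\top\xib_{i,t})^2|\Hc]\le\alpha\sigma_v^2\sum_{s<t}\Big(\sum_j\sqrt{q_{j,s}}\Big)^2 .
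\]
Write $\pi_j=[\Pb]_{jj}\ge1-\alpha\deg>a/2$ and $\gamma=2-a/(1-\alpha\deg)>0$. Since $\Ab_{j,s}^2\preceq a\Ab_{j,s}$, the vector $\tilde\zb_{j,s}=(\Ib_M-\Ab_{j,s}/\pi_j)\zb_{j,s}$ satisfies
\[
\norm{\tilde\zb_{j,s}}^2\le\norm{\zb_{j,s}}^2-\gamma q_{j,s}/\pi_j .
\]
Also $\zb_{j,s+1}=\pi_j\tilde\zb_{j,s}+\sum_{l\ne j}[\Pb]_{jl}\zb_{l,s}$. Let $N_s=\sum_j\norm{\zb_{j,s}}$. Double stochasticity and concavity of the square root yield
\[
N_{s+1}\le\sum_j\big((1-\pi_j)\norm{\zb_{j,s}}+\pi_j\norm{\tilde\zb_{j,s}}\big)\le\sum_j\sqrt{\norm{\zb_{j,s}}^2-\gamma q_{j,s}} .
\]
The triangle inequality for the planar vectors $\big(\sqrt{\norm{\zb_{j,s}}^2-\gamma q_{j,s}},\sqrt{\gamma q_{j,s}}\big)$ now gives
\[
N_{s+1}^2+\gamma\Big(\sum_j\sqrt{q_{j,s}}\Big)^2\le N_s^2 .
\]
Summing over $s$, with $N_0=1$, bounds the conditional variance by $\alpha\sigma_v^2/\gamma$. \hfill$\Box$

\subsection{Proof of Theorem \ref{T5}}
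Let $\Ub=\Ib_M/\sqrt M$ and $b=\alpha g\le a\le1$. Set $\Yb_t=\ub\otimes\Ub$ and, for $s=t-1,\ldots,0$,
\[
\Zb_s=(\Pb_s^\top\otimes\Ib_M)\Yb_{s+1},\qquad \Wb_s=\alpha\Db_s\Zb_s,\qquad \Yb_s=\Zb_s-\Wb_s .
\]
Then $\Yb_{s+1}^\top\xib_{s+1}=\Yb_s^\top\xib_s+\alpha\Zb_s^\top\Hb_s^\top\vb_s$, so \eqref{J} and \eqref{constraints} hold with the same proofs. For an isotropic i.i.d.\ stream, Jensen's inequality gives
\[
q_s\ge b(1-b)^{2(t-1-s)}\norm{\Pb_s^\top\cdots\Pb_{t-1}^\top\ub}^2 .
\]
Summing over $s$ proves $\Cb_t\succeq\Cb_t^\star$.

Each $\Pb_s^\top\otimes\Ib_M$ is a contraction that preserves $\Kc_0$ and $\Kc_0^\perp$. Denote components in $\Kc_0^\perp$ by primes. Then
\begin{equation}\label{passive}
2\ip{\Zb_s'}{\Wb_s'}=|\Zb_s'|^2-|\Yb_s'|^2+|\Wb_s'|^2\le|\Yb_{s+1}'|^2-|\Yb_s'|^2+|\Wb_s'|^2,\qquad \Yb_t'=0 .
\end{equation}
Let $\yb_s,\zb_s,\wb_s\in\R^n$ represent the components in $\Kc_0$. With $\beta=b(2-b)\in(0,1]$, define
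\[
\Xb_0=0,\qquad \Xb_{s+1}=\Pb_s[(1-\beta)\Xb_s+\beta\Ib_n]\Pb_s^\top .
\]
By induction, $0\preceq\Xb_s\preceq\Ib_n$ and $\alpha\sigma_v^2\Xb_s=(2-b)\Cb_s^\star$. Young's inequality for the form $\Ib_n-\Xb_s$ gives
\begin{align*}
2\zb_s^\top\wb_s+\yb_s^\top\Xb_s\yb_s
&=\zb_s^\top\Xb_s\zb_s+2\zb_s^\top(\Ib_n-\Xb_s)\wb_s+\wb_s^\top\Xb_s\wb_s\\
&\le\zb_s^\top[(1-\beta)\Xb_s+\beta\Ib_n]\zb_s+\beta^{-1}\norm{\wb_s}^2
=\yb_{s+1}^\top\Xb_{s+1}\yb_{s+1}+\beta^{-1}\norm{\wb_s}^2 .
\end{align*}
Add \eqref{passive}, sum over $s$, and use \eqref{constraints} to get
\[
2J\le\ub^\top\Xb_t\ub+aJ+(\beta^{-1}-1)bJ .
\]
Since $(\beta^{-1}-1)b=1/(2-b)-b\le1/2$, we conclude that $(3/2-a)\Cb_t\preceq2\Cb_t^\star$.

Now let $\Pb_t=\Pb$ be symmetric, and take $\ub=\ub_k$, $p=p_k$ and $r=1-p^2$. Inequality \eqref{passive} holds on the whole orthogonal complement of $\ub_k\otimes\Ub$. Let $y_s,z_s,w_s$ be the coordinates along this vector, so that $z_{t-1}=p$, $y_s=z_s-w_s$ and $z_{s-1}=py_s$. If $r>0$, put
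\[
\zeta=\frac{(2-a-b)r}{2b}\ge0,\qquad x=\frac1{1+\zeta},\qquad m=1-x+\frac{(1-x)^2}{xr}\ge0 .
\]
If $r=0$, put $x=1$ and $m=0$. In both cases
\[
2z_sw_s\le x(z_s^2-p^2y_s^2)+(1+m)w_s^2 ,
\]
because the difference of the two sides is $(xry_s-(1-x)w_s)^2/(xr)$ when $r>0$ and zero when $r=0$. Summing as before gives $(2-a-mb)J\le xp^2$. Substitution shows that
\[
\frac{2-a-mb}{x}=2-a+\frac{(2-a-b)^2r}{4b}>0,
\]
and summing over $k$ proves \eqref{exact}. For $b=a$, the denominator in \eqref{exact} equals $1-(1-a)^2p_k^2$. The right side is then $M\lim_t\Tr\Cb_t^\star$, which is the limiting variance of the stream $\Db_{i,t}=R\Ib_M$. \hfill$\Box$

\end{document}
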